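# Comparing Window Sizes in $W$-step MDPs: An Almost-Monotonicity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $W$-step Markov decision process (MDP), the agent observes the state every $W$ steps and acts open-loop in between. The resulting performance bias is usually pictured as growing with $W$. However, a window is only known to be at least as good as its multiples, and $W=3$ can beat $W=2$. In this paper, we ask how irregular the dependence on $W$ can be in a fixed environment. First, we prove that every finite MDP has a period $p$ such that a window $W'$ beats a window $W$ by at most $\mathcal O(W/W')$ per step whenever $\gcd(W,p)$ divides $W'$. The bound is uniform in the discount factor, needs no ergodicity, and also holds against adaptively chosen windows. Second, we characterize how the long-run value can depend on $W$. In particular, a set of windows can outperform all the others by a fixed margin if and only if it is closed under divisors and eventually periodic. Finally, we show that the first window with any long-run bias can be doubly exponential in the number of states.

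## 1 Introduction

*Reinforcement learning* (RL) agents often commit to several actions before observing the environment again. This idea underlies mixed open-loop and closed-loop control (Hansen et al., 1996), action persistence (Metelli et al., 2020), and action chunking (Li et al., 2025). The paper introducing `MetaStep` (Anonymous, n.d.) formalizes it as the *$W$-step MDP* and treats the window $W$ as a parameter to be tuned.

The price of a window is the *performance bias* $V^*-V_W^*$. That paper bounds the bias by an increasing function of $W$ and weighs it against a decreasing variance bound. The bias itself, however, need not increase. Rossi and Shell (2022) showed that a window is at least as good as each of its multiples, and gave a grid world in which observing every three steps is better than observing every two. When neither window divides the other, neither agent can simulate the other, and we know of no general comparison between them.

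In this paper, we ask: *in a fixed finite MDP, when and by how much can a longer window be better, and which curves $W\mapsto V_W^*$ are possible?* Divisibility alone would allow an environment whose good windows are exactly $1$ and the primes. Finiteness does not obviously exclude this, since open-loop planning in finite MDPs can encode undecidable problems (Madani et al., 2003). We show that it is excluded: in the long run, a large window matters only through its greatest common divisor with one fixed integer.

**Original Contribution.** Our results are organized as follows.

- In Section 2, we associate with each finite transition model a *support period* $p$, which depends only on which transitions are possible.
- In Section 3, we prove that $V^*_{W'}-V^*_W\le \frac{CR_{\max}}{1-\gamma}\frac{W}{W'}$ whenever $\gcd(W,p)$ divides $W'$, where $C$ depends only on the transition model (Theorem 3.3). The order $1/W'$ cannot be improved (Proposition 3.5).
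- In Section 4, we deduce that the long-run value converges along every residue class modulo $p$ (Theorem 4.1). A converse (Theorem 4.2) completes the characterization (Corollary 4.3). We also show that the period can be doubly exponential (Theorem 4.4).

Section 5 reviews earlier work. All proofs are in Appendix A.

## 2 Setting

This section fixes the notation, recalls $W$-step MDPs (Section 2.2), and defines the support period (Section 2.3).

### 2.1 Preliminaries

**Markov Decision Processes.** We consider an infinite-horizon MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ with finite state and action spaces, rewards $|r|\le R_{\max}$, and $\gamma\in[0,1)$. We write $S=|\mathcal S|$ and let $\delta$ be the smallest positive transition probability. Inequalities between vectors or matrices are entrywise. We set $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$, and $[\![n]\!]=\{1,\dots,n\}$.

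**Action Sequences.** Let $P_a$ be the transition matrix of action $a$. For a sequence $\mathbf a=(a_1,\dots,a_n)$ of length $|\mathbf a|=n$ and a function $h:\mathcal S\to\mathbb R$, define

$$
P_{\mathbf a}=P_{a_1}\cdots P_{a_n},\qquad r_{\mathbf a}=\sum_{t=0}^{n-1}\gamma^tP_{a_1}\cdots P_{a_t}\,r(\cdot,a_{t+1}),\qquad T_{\mathbf a}h=r_{\mathbf a}+\gamma^nP_{\mathbf a}h .
$$

Each $T_{\mathbf a}$ is monotone, and $T_{\mathbf{ab}}=T_{\mathbf a}T_{\mathbf b}$. We write $\mathbf a_{i:j}=(a_{i+1},\dots,a_j)$.

### 2.2 $W$-step Markov Decision Processes

The $W$-step MDP $\mathcal M_W$ has actions $\mathbf a\in\mathcal A^W$, transitions $P_{\mathbf a}$, rewards $r_{\mathbf a}$, and discount factor $\gamma^W$. More generally, the agent may choose the length of each sequence from a nonempty set $\mathcal W\subseteq\mathbb N_{\ge1}$ after observing the state. Its optimal value $V^*_{\mathcal W}$ is the fixed point of the monotone contraction $h\mapsto\sup_{|\mathbf a|\in\mathcal W}T_{\mathbf a}h$, and $V_W^*=V^*_{\{W\}}$. Iterating this contraction gives the comparison principle

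$$
T_{\mathbf a}h\le h\ \text{ whenever } |\mathbf a|\in\mathcal W\quad\Longrightarrow\quad V^*_{\mathcal W}\le h. \tag{1}
$$

We have $T_{\mathbf a}V_W^*\le V_W^*$ whenever $W$ divides $|\mathbf a|$. Hence (1) recovers the inequality $V^*_{kW}\le V^*_W$ of Rossi and Shell (2022).

The *long-run value* of the window $W$ is

$$
g_W(s)=\lim_{\gamma\to1}(1-\gamma)V_W^*(s).
$$

This limit exists and is the optimal average reward per step (Fact A.1).

### 2.3 The Support Period

The *support* of a matrix is the set of positions of its positive entries. Let $\mathcal B_n$ be the set of supports of the matrices $P_{\mathbf a}$ with $|\mathbf a|=n$. The set $\mathcal B_n$ determines $\mathcal B_{n+1}$ and takes finitely many values, so the sequence $(\mathcal B_n)$ is eventually periodic.

**Definition 2.1** (Support period). *The support period $p$ is the least eventual period of $(\mathcal B_n)$. We denote by $\ell$ the least positive integer with $\mathcal B_{\ell+p}=\mathcal B_\ell$.*

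**Lemma 2.1.** *The period $p$ divides $\operatorname{lcm}(1,\dots,2^{S^2})$. Moreover, $p=1$ if $P(s|s,a)>0$ for all $s$ and $a$, or if some $P_a$ is the identity.*

## 3 Comparing Two Windows

In this section, we bound the advantage of a window $W'$ over a window $W$.

A first attempt is to cut each sequence of length $W'$ into blocks of length $W$ and one remainder. Only the remainder can violate the Bellman inequality of $V_W^*$. The direct bound on this violation involves the span of $V_W^*$, which can be of order $1/(1-\gamma)$. It is paid once per window, so the resulting estimate is vacuous as $\gamma\to1$. We show instead that large violations cannot keep recurring.

Fix $W$, and define the constants

$$
q=\delta^\ell,\qquad \kappa=3+2\log_2S+(\ell+p+1)\log_2\frac1\delta,\qquad K=\left\lceil \frac{5S^2\kappa\ell p}{q}\right\rceil .
$$

None of them depends on $W$, $r$, or $\gamma$.

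**Definition 3.1.** *A function $h:\mathcal S\to\mathbb R$ is $W$-stable if $P_{\mathbf a}h\le h+W$ for all $\mathbf a\in\mathcal A^W$. A sequence $\mathbf a$ is admissible if $|\mathbf a|\ge KW$ and $\gcd(W,p)$ divides $|\mathbf a|$.*

Stability says that, over $W$ steps, the expected rise of $h$ exceeds its expected fall by at most the elapsed time. The key lemma extends this to all admissible lengths, at the cost of a constant factor.

**Lemma 3.1.** *Let $h$ be $W$-stable, and let $s_n$ be the state reached from $s$ by an admissible sequence of length $n$. Then:*

$$
\mathbb E\big[(h(s_n)-h(s))_+\big]\le K\Big(\mathbb E\big[(h(s_n)-h(s))_-\big]+n\Big).
$$

The proof lengthens the sequence to a multiple of $W$ by replacing $\ell$ consecutive actions with a longer string that has the same support. This increases the expected fall by at most a constant factor, but it may shrink the expected rise exponentially in $W$. The main work is to show that this collapse cannot occur at every position of a counterexample.

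Lemma 3.1 yields a single bounded potential that pays for all violations of the Bellman inequality.

**Lemma 3.2.** *If the rewards lie in $[0,1]$, there is a function $\Phi:\mathcal S\to\big[0,\frac{4(2K)^S}{1-\gamma}\big]$ such that every admissible sequence $\mathbf a$ satisfies:*

$$
\big(T_{\mathbf a}V_W^*-V_W^*\big)_+\le\Phi-\gamma^{|\mathbf a|}P_{\mathbf a}\Phi .
$$

A sequence of length $W'$ offers about $W'/(3KW)$ disjoint places for the remainder. Averaging over them gives our main result.

**Theorem 3.3.** *Let $\mathcal M$ be a finite MDP and let $C=24(2K)^{S+1}$. For all $W,W'\in\mathbb N_{\ge1}$ such that $\gcd(W,p)$ divides $W'$, and for all $s\in\mathcal S$:*

$$
V^*_{W'}(s)-V^*_W(s)\le\frac{C\,R_{\max}}{1-\gamma}\cdot\frac{W}{W'} .
$$

*The same bound holds with $V^*_{\mathcal W}$ in place of $V^*_{W'}$, for any set $\mathcal W$ of multiples of $\gcd(W,p)$ with $\min\mathcal W=W'$.*

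Thus, the longer window gains at most $\mathcal O(W)$ steps' worth of reward per observation, even when one mistimed decision can decide the whole return. If $p=1$, the theorem applies to every pair of windows.

If $W$ is coprime to $p$, the fixed window $W$ is nearly as good as every adaptive scheme whose windows are all much longer. This limits what the adaptive windows suggested as future work for `MetaStep` can gain in optimal value. On the other hand, one step of flexibility removes the arithmetic condition altogether.

**Corollary 3.4.** *For every $W$ and every nonempty $\mathcal W\subseteq\mathbb N_{\ge1}$:*

$$
V^*_{\mathcal W}-V^*_{\{W,W+1\}}\le\frac{C\,R_{\max}}{1-\gamma}\cdot\frac{pW+1}{\min\mathcal W}.
$$

The error term in Theorem 3.3 is needed even when $p=1$, and its order in $W'$ is optimal.

**Proposition 3.5.** *There is a three-state MDP with $p=1$ in which $g_2=0$ and $g_{W'}\ge1/W'$ for every odd $W'$.*

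## 4 The Long-Run Value as a Function of $W$

In this section, we determine which *long-run curves* $W\mapsto g_W(s)$ finite MDPs can have. For a divisor $d$ of $p$, let

$$
\bar g_d(s)=\inf\{g_W(s):\gcd(W,p)=d\}.
$$

**Theorem 4.1.** *In every finite MDP and for every state $s$:*

$$
\lim_{W\to\infty}\big(g_W(s)-\bar g_{\gcd(W,p)}(s)\big)=0 .
$$

*Moreover, $\bar g_{d'}(s)\le\bar g_d(s)$ whenever $d\mid d'\mid p$.*

The curve therefore has finitely many limit points. The best one is reached along the windows coprime to $p$, which include all primes above $2^{S^2}$. The worst one is reached along the multiples of $p$.

We now turn to the converse. Call a sequence $(u_W)_{W\ge1}$ *divisor-monotone* if $u_{kW}\le u_W$ for all $k$ and $W$.

**Theorem 4.2.** *Let $(u_W)$ be an eventually periodic, divisor-monotone sequence in $[0,1]$. There is a finite MDP with three actions, $R_{\max}=1$, and a state $s_0$ such that $(1-\gamma)V_W^*(s_0)=\gamma^{W+1}u_W$ for all $W$ and $\gamma$. In particular, $g_W(s_0)=u_W$.*

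Taking $u_W=\mathbb 1\{W\text{ odd}\}$ shows that Theorem 3.3 needs an arithmetic condition.

The same example shows that $C$ must depend on $\delta$. Replace each $P_a$ by $(1-\eta)P_a+\eta I$ with $\eta\in(0,1)$. Then $p=1$, and $S$ and $\ell$ do not depend on $\eta$. For any odd $W'$, take $\gamma$ close to $1$ and then $\eta$ small. By continuity, $(1-\gamma)(V^*_{W'}-V^*_2)(s_0)\ge1/2$, which forces $C\ge W'/4$.

Together, the two theorems give the characterization.

**Corollary 4.3.** *(i) The long-run curves of finite MDPs and the eventually periodic divisor-monotone sequences have the same closure in the supremum norm.*

*(ii) For a set $\mathcal G\subseteq\mathbb N_{\ge1}$, the following are equivalent:*

- *There are a finite MDP, a state $s$, and numbers $\theta<\theta'$ such that $g_W(s)\ge\theta'$ for $W\in\mathcal G$ and $g_W(s)\le\theta$ for $W\notin\mathcal G$.*
- *The set $\mathcal G$ is closed under taking divisors and is eventually periodic.*

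The powers of two, the squarefree numbers, and the primes together with $1$ are all closed under divisors. None of them is the set of good windows of a finite MDP in this sense. All of them occur with countably many states, by giving the construction of Theorem 4.2 an unbounded clock.

Finally, the doubly exponential bound on $p$ in Lemma 2.1 reflects a real phenomenon.

**Theorem 4.4.** *For $n\ge1$, let $\Lambda=\operatorname{lcm}(1,\dots,\lfloor e^{n/16}\rfloor)$. There is a finite MDP with $S=12n+3$ states, $R_{\max}=1$, and a state $s_0$ such that:*

$$
g_W(s_0)=\begin{cases}0&\text{if }\Lambda\mid W,\\ 1&\text{otherwise.}\end{cases}
$$

*In particular, the first window with positive long-run bias is $\Lambda=2^{2^{\Omega(S)}}$.*

The construction uses exponentially many actions in $S$.

## 5 Related Works

We first discuss open-loop windows, then other forms of intermittent observation, and finally the origins of our techniques.

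**Open-loop Windows.** Hansen et al. (1996) let the agent choose when to observe, at a cost. The `MetaStep` paper bounds $V^*-V_W^*$ through the stochasticity of $P$, and Li et al. (2025) give tight bounds on this gap under an open-loop consistency condition. These bounds compare one window with closed-loop control. The closest work to ours is that of Rossi and Shell (2022), whose periodically state-observed MDP is the same model as $\mathcal M_W$. The inequality $V^*_{kW}\le V^*_W$ and the failure of monotonicity are theirs. Our constructions also reuse the mechanism of their example, in which an observation is valuable only just before a hazard. To our knowledge, no earlier result bounds that failure in general finite MDPs or establishes the limits in Theorem 4.1.

**Intermittent Observations.** When observations are lost independently at random (Chen and Liew, 2023), an agent can imitate a lower observation rate by discarding data. Novikov (2026) uses an imitation argument to prove that the long-run value of a partially observable MDP is monotone in a stage-duration parameter. For deterministic windows, discarding observations only produces multiples of $W$.

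**Techniques.** Reasoning about matrix products through their supports, and repeating factors that preserve the support, is standard for probabilistic and weighted automata (Fijalkow et al., 2012; Chattopadhyay et al., 2020). Truncating a martingale at a level to count its fluctuations is the idea of Doob's upcrossing inequality. The step from Theorem 3.3 to Theorem 4.1 follows Fekete's subadditivity argument. Theorem 4.4 combines Gilbert's greedy code with the disjoint cycles that give long periods in unary automata (Chrobak, 1986).

## 6 Discussion and Conclusions

We studied how the optimal value of a $W$-step MDP depends on $W$. In every finite environment, the bias is monotone up to an error of order $W/W'$ per step and a condition on $\gcd(W,p)$. This holds uniformly in the discount factor and against adaptive windows. Up to uniform approximation, divisibility and eventual periodicity are the only constraints on the long-run curve.

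**Limitations and Future Works.** The constant $C$ is very large, so Theorem 3.3 describes the structure of the problem and does not help to choose among small windows. We proved that the order $1/W'$ is optimal, but we do not know whether the factor $W$ can be reduced. Theorem 4.1 comes without a convergence rate. Our results concern optimal values in finite discounted MDPs and their long-run limits. Continuous state spaces and the cost of learning remain to be studied.

## A Omitted Proofs

The proofs follow the order of the statements. Throughout, $\Gamma=1/(1-\gamma)$.

**Proof of Lemma 2.1.** Let $N=2^{S^2}$ and $L=\operatorname{lcm}(1,\dots,N)$. In a sequence of length $n\ge N$, two of the prefixes of lengths $0,\dots,N$ have matrices with the same support. Repeating the factor between them does not change the support of the whole product. The length of this factor divides $L$, so $\mathcal B_n\subseteq\mathcal B_{n+L}$. For large $n$, this gives

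$$
\mathcal B_n\subseteq\mathcal B_{n+L}\subseteq\dots\subseteq\mathcal B_{n+pL}=\mathcal B_n .
$$

Thus $L$ is an eventual period, and $p\mid L$.

If all diagonal entries are positive, the supports of the prefixes are nested. In a long sequence, two consecutive ones coincide, and the argument applies with $L=1$. If some $P_a$ is the identity, appending $a$ gives $\mathcal B_n\subseteq\mathcal B_{n+1}$ directly. $\square$

**Proof of Lemma 3.1.** Subtracting a constant, we may assume $h(s)=0$. We use two consequences of stability. By iteration, $P_{\mathbf b}h\le h+|\mathbf b|$ whenever $W$ divides $|\mathbf b|$. By Jensen's inequality, $\min\{h,0\}=-h_-$ is also $W$-stable.

Let $\mathbf a$ be the admissible sequence, and put $U=P_{\mathbf a}h_+(s)$ and $Z=P_{\mathbf a}h_-(s)+n$. Suppose, for a contradiction, that $U>KZ$. Since $K\ge15S^2/q$, we have

$$
\frac{3Z}{q}<\frac{U}{5S^2}. \tag{2}
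$$

For $0\le i\le n$, define

$$
\mu_i=P_{\mathbf a_{0:i}}(s,\cdot),\qquad \beta_i=P_{\mathbf a_{i:n}}h_+,\qquad \alpha_i=P_{\mathbf a_{i:n}}h_-+n .
$$

For every $i$, we have $\sum_x\mu_i(x)\beta_i(x)=U$ and $\sum_x\mu_i(x)\alpha_i(x)=Z$. If $j\equiv n\pmod W$, stability of $-h_-$ and of $h$ along $\mathbf a_{j:n}$ gives

$$
h_-\le\alpha_j\qquad\text{and}\qquad h\ge\beta_j-\alpha_j. \tag{3}
$$

*Step 1: lengthening a prefix.* Since $\gcd(W,p)\mid n$, there is a multiple $e$ of $p$ with $0\le e<pW$ and $W\mid n+e$. Note that $e\le KW\le n$.

Let $\mathbf b=\mathbf a_{0:j}$, where $\ell\le j\le n$ and $j\equiv n\pmod W$. Let $\mathbf u$ be any $\ell$ consecutive actions of $\mathbf b$. Since $\mathcal B_{\ell+e}=\mathcal B_\ell$, there is a sequence $\mathbf u'$ of length $\ell+e$ such that $P_{\mathbf u'}$ and $P_{\mathbf u}$ have the same support. Let $\mathbf b'$ be $\mathbf b$ with $\mathbf u$ replaced by $\mathbf u'$.

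The positive entries of $P_{\mathbf u}$ lie in $[q,1]$, and those of $P_{\mathbf u'}$ lie in $[\delta^{\ell+pW},1]$. Therefore

$$
\delta^{\ell+pW}P_{\mathbf b}\le P_{\mathbf b'}\le q^{-1}P_{\mathbf b}. \tag{4}
$$

The length of $\mathbf b'$ is a multiple of $W$ and is at most $2n$, so $P_{\mathbf b'}h(s)\le2n\le 2Z$. By (3), $P_{\mathbf b}h_-(s)\le Z$. Combining these with (4) and (2) yields

$$
P_{\mathbf b'}h_+(s)\le q^{-1}P_{\mathbf b}h_-(s)+2Z\le\frac{3Z}{q}<\frac{U}{5S^2}. \tag{5}
$$

*Step 2: the size of $\beta_j$ at times congruent to $n$.* Let $j$ be as in Step 1, and let $y$ be a state with $\mu_j(y)\beta_j(y)\ge U/S^2$. We claim that

$$
h(y)>0\qquad\text{and}\qquad\delta^{\ell+pW}h(y)\le\beta_j(y)\le2h(y). \tag{6}
$$

By (2), $\mu_j(y)\alpha_j(y)\le Z\le U/(2S^2)$, so $\alpha_j(y)\le\beta_j(y)/2$. Then (3) gives $h(y)\ge\beta_j(y)/2>0$. For the remaining inequality, (4) and (5) give

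$$
\delta^{\ell+pW}\mu_j(y)h(y)\le P_{\mathbf b'}h_+(s)\le U/S^2\le\mu_j(y)\beta_j(y).
$$

*Step 3: the size of $\beta_i$ at other times.* For each $i$ with $W+\ell\le i\le n$, choose a state $x_i$ with $\mu_i(x_i)\beta_i(x_i)\ge U/S$. Put $b_i=\beta_i(x_i)$, and let $\lambda_i$ be the unique integer power of two in $(b_i/2,b_i]$.

Let $j$ be the largest integer with $j\le i$ and $j\equiv n\pmod W$. Then $j\ge\ell$ and $i-j<W$. Put $Q=P_{\mathbf a_{j:i}}$. Since $\mu_i=\mu_jQ$, some state $y$ satisfies

$$
\mu_j(y)\,Q(y,x_i)\,b_i\ge U/S^2 .
$$

We have $\beta_j(y)\ge Q(y,x_i)b_i$, so Step 2 applies to $y$. Since $Q(y,x_i)\ge\delta^W$, we also get $b_i\le\delta^{-W}\beta_j(y)$. In the other direction, $\mu_j(y)b_i\ge U/S^2\ge\mu_j(y)\beta_j(y)/S^2$, so $b_i\ge\beta_j(y)/S^2$. Together with (6), these bounds give

$$
\frac{\delta^{\ell+pW}}{2S^2}\,h(y)\le\lambda_i\le2\delta^{-W}h(y).
$$

For each $y$, the number of powers of two in this interval is at most

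$$
3+2\log_2S+(\ell+(p+1)W)\log_2(1/\delta)\le\kappa W .
$$

Hence the numbers $\lambda_i$ take at most $S\kappa W$ distinct values.

*Step 4: a drop in every stretch of length $\ell$.* Let $W+\ell\le i\le n-\ell$ and $\mathbf u=\mathbf a_{i:i+\ell}$. We claim that some state $z$ satisfies

$$
P_{\mathbf u}(x_i,z)\ge q\qquad\text{and}\qquad\beta_{i+\ell}(z)\le b_i/4. \tag{7}
$$

Otherwise, $\beta_{i+\ell}>b_i/4$ on the whole support of $P_{\mathbf u}(x_i,\cdot)$, which is also the support of $P_{\mathbf u'}(x_i,\cdot)$. Taking $\mathbf b=\mathbf a$ and this $\mathbf u$ in Step 1 would give

$$
P_{\mathbf b'}h_+(s)=\mu_iP_{\mathbf u'}\beta_{i+\ell}\ge\mu_i(x_i)\,b_i/4\ge U/(4S),
$$

which contradicts (5).

*Step 5: counting the drops.* For $\lambda>0$, let $\psi_\lambda(i)=\sum_x\mu_i(x)\min\{\beta_i(x),\lambda\}$, which lies in $[0,U]$. With $i$ and $\mathbf u$ as in Step 4,

$$
\psi_\lambda(i)-\psi_\lambda(i+\ell)=\sum_x\mu_i(x)\Big[\min\{\beta_i(x),\lambda\}-\big(P_{\mathbf u}\min\{\beta_{i+\ell},\lambda\}\big)(x)\Big].
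$$

Since $\beta_i=P_{\mathbf u}\beta_{i+\ell}$, every bracket is nonnegative by Jensen's inequality. For $\lambda=\lambda_i$ and $x=x_i$, the first term in the bracket equals $\lambda_i$. By (7), that bracket is at least $q(\lambda_i-b_i/4)\ge qb_i/4$. Thus

$$
\psi_{\lambda_i}(i)-\psi_{\lambda_i}(i+\ell)\ge\frac{qU}{4S}.
$$

Consider the times $i=W+k\ell$ for $1\le k\le M$, where $M=\lfloor(n-W)/\ell\rfloor-1$. Each $\psi_\lambda$ is nonincreasing along these times and can fall by at most $U$ in total. So each value $\lambda$ occurs as $\lambda_i$ at most $4S/q$ times. By Step 3, $M\le4S^2\kappa W/q$. Since $\kappa\ge3$,

$$
n<W+(M+2)\ell\le\frac{5S^2\kappa\ell}{q}\,W\le KW .
$$

This contradicts the admissibility of $\mathbf a$. $\square$

**Proof of Lemma 3.2.** Let $h=V_W^*$ and $G=(2K)^S$. Then $0\le h\le\Gamma$. For $|\mathbf b|=W$, we have

$$
P_{\mathbf b}h\le T_{\mathbf b}h+(1-\gamma^W)\Gamma\le h+W,
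$$

so $h$ is $W$-stable.

Let $c_1<\dots<c_m$ be the values of $h$, and set $c_0=-\infty$ and $c_{m+1}=+\infty$. Let $\chi$ be the continuous function with $\chi(c_1)=0$ and slope $(2K)^{m-i}$ on $(c_i,c_{i+1})$. It is concave, and $F=\chi\circ h$ takes values in $[0,G\Gamma]$.

Fix an admissible $\mathbf a$ of length $n$ and a state $s$ with $h(s)=c_i$. Write $\Delta=h(s_n)-h(s)$. The right slope of $\chi$ at $c_i$ is $\sigma=(2K)^{m-i}\ge1$, and the left slope is $2K\sigma\le G$. By concavity and Lemma 3.1,

$$
P_{\mathbf a}F(s)-F(s)\le\sigma\,\mathbb E[\Delta_+]-2K\sigma\,\mathbb E[\Delta_-]\le-\sigma\,\mathbb E[\Delta_+]+2K\sigma n\le-\mathbb E[\Delta_+]+Gn .
$$

Since $r_{\mathbf a}\le\Gamma(1-\gamma^n)$ and $h\ge0$, it follows that

$$
(T_{\mathbf a}h-h)_+(s)\le\Gamma(1-\gamma^n)+\mathbb E[\Delta_+]\le\Gamma(1-\gamma^n)+F(s)-P_{\mathbf a}F(s)+Gn. \tag{8}
$$

Define $\Phi=F+3G\Gamma$, and note that $\gamma^n\le \exp(-n/\Gamma)$.

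If $n\le\Gamma$, then $n\le2\Gamma(1-\gamma^n)$. Since $F\ge0$, the right side of (8) is at most

$$
F(s)-\gamma^nP_{\mathbf a}F(s)+3G\Gamma(1-\gamma^n)=\Phi(s)-\gamma^nP_{\mathbf a}\Phi(s).
$$

If $n>\Gamma$, then $\gamma^n\le1/2$. In this case,

$$
\Phi-\gamma^nP_{\mathbf a}\Phi\ge3G\Gamma-2G\Gamma\ge\Gamma\ge(T_{\mathbf a}h-h)_+ .\qquad\square
$$

**Proof of Theorem 3.3.** It suffices to prove the statement for a set $\mathcal W$. After an affine change of the rewards, we may assume that they lie in $[0,1]$. Undoing this change multiplies differences of values by $2R_{\max}$.

Let $h=V_W^*$, $L=KW$, and $J=\lfloor W'/(3L)\rfloor$. If $J=0$, then $V^*_{\mathcal W}-h\le\Gamma\le3K\Gamma\,W/W'$, which suffices. Assume $J\ge1$, so that $J\ge W'/(6L)$.

Take any $\mathbf a$ of length $m\in\mathcal W$, and let $\rho=m\bmod W$. Then $\gcd(W,p)$ divides $\rho$. Define

$$
t_k=3(k-1)L,\qquad t_k'=t_k+L+\rho\qquad(k\in[\![J]\!]),\qquad t_{J+1}=m .
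$$

The $2J$ pieces $\mathbf a_{t_k:t_k'}$ and $\mathbf a_{t_k':t_{k+1}}$ partition $\mathbf a$. Their lengths are at least $L$ and are multiples of $\gcd(W,p)$, so all the pieces are admissible. Let $\phi(t)=\gamma^tP_{\mathbf a_{0:t}}\Phi$, with $\Phi$ from Lemma 3.2. That lemma gives

$$
\gamma^{t_k}P_{\mathbf a_{0:t_k}}\big(T_{\mathbf a_{t_k:t_k'}}h-h\big)\le\phi(t_k)-\phi(t_k'),\qquad 0\le\phi(t_k')-\phi(t_{k+1}). \tag{9}
$$

Both $t_k$ and $m-t_k'$ are multiples of $W$. Hence $T_{\mathbf a_{0:t_k}}h\le h$ and $T_{\mathbf a_{t_k':m}}h\le h$. For each $k\in[\![J]\!]$, we obtain

$$
\begin{aligned}
T_{\mathbf a}h&\le T_{\mathbf a_{0:t_k}}T_{\mathbf a_{t_k:t_k'}}h\\
&=T_{\mathbf a_{0:t_k}}h+\gamma^{t_k}P_{\mathbf a_{0:t_k}}\big(T_{\mathbf a_{t_k:t_k'}}h-h\big)\\
&\le h+\phi(t_k)-\phi(t_{k+1}),
\end{aligned}
$$

where the last line uses both parts of (9). Averaging over $k$, the sum telescopes:

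$$
T_{\mathbf a}h\le h+\frac1J\big(\Phi-\gamma^mP_{\mathbf a}\Phi\big).
$$

Equivalently, $T_{\mathbf a}(h+\Phi/J)\le h+\Phi/J$. This holds whenever $|\mathbf a|\in\mathcal W$, so (1) gives

$$
V^*_{\mathcal W}-h\le\frac\Phi J\le24K(2K)^S\,\Gamma\,\frac W{W'} .
$$

Multiplying by $2R_{\max}$ gives the constant $C=24(2K)^{S+1}$. $\square$

**Proof of Corollary 3.4.** A sequence of length $pW+1$ splits into $p-1$ blocks of length $W$ and one of length $W+1$. By (1), $V^*_{pW+1}\le V^*_{\{W,W+1\}}$. Since $\gcd(pW+1,p)=1$, Theorem 3.3 applies to the window $pW+1$ and any set $\mathcal W$. $\square$

**Proof of Proposition 3.5.** The states are $x$, $y_{+1}$, and $y_{-1}$. A move to a *fresh* $y$ means a move to $y_\sigma$ with a new uniform sign $\sigma$. The actions are as follows.

- `go` has reward $0$. It moves from $x$ to a fresh $y$, and from $y_{\pm1}$ to $x$.
- `wait` has reward $-1$ and leaves the state unchanged.
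- `bet`$(b)$, for $b=\pm1$, acts as `go` in $x$. In $y_\sigma$, it pays $1$ if $b=\sigma$ and $-3$ otherwise, and moves to a fresh $y$.

By Lemma 2.1, the action `wait` ensures $p=1$.

Let $W'$ be odd. From $x$, playing `go` $W'$ times leads to a state $y_\sigma$. From an observed $y_\sigma$, the correct bet followed by $W'-1$ copies of `go` earns $1$ and ends in a state $y_{\sigma'}$. Hence $g_{W'}\ge1/W'$.

For $W=2$, put $f(x)=0$ and $f(y_{\pm1})=1$. Define the *score* of a sequence as its expected undiscounted reward plus the expected final value of $f$. A single action scores exactly $0$ from a fresh, unobserved $y$. It scores at most $1$ from $x$, and at most $2$ from a known $y_\sigma$. Conditioning on the first action gives the following upper bounds on the score of two actions.

| Start | First `go` | First `wait` | First `bet` |
|---|---|---|---|
| $x$ | $0+0$ | $-1+1$ | $0+0$ |
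| $y_\sigma$ | $0+1$ | $-1+2$ | $1+0$ |

The score never exceeds the value of $f$ at the start. Telescoping over the windows gives $g_2\le0$, and always playing `go` attains $0$. $\square$

**Proof of Theorem 4.1.** Let $d\mid d'\mid p$, and fix $W$ with $\gcd(W,p)=d$. Multiply the bound of Theorem 3.3 by $1-\gamma$ and let $\gamma\to1$. For every $W'$ with $\gcd(W',p)=d'$, we get

$$
g_{W'}(s)\le g_W(s)+CR_{\max}W/W' .
$$

Letting $W'\to\infty$ and then taking the infimum over $W$ gives

$$
\bar g_{d'}(s)\le\liminf_{\gcd(W',p)=d'}g_{W'}(s)\le\limsup_{\gcd(W',p)=d'}g_{W'}(s)\le\bar g_d(s).
$$

This proves the second claim. The case $d'=d$ proves convergence on each of the finitely many classes, which is the first claim. $\square$

**Proof of Theorem 4.2.** Choose $N,m\ge1$ such that $u_{t+m}=u_t$ for $t\ge N$, and set $u_0=0$. A clock $c\in\{0,\dots,N+m-1\}$ advances by one at each step, except that $N+m-1$ is followed by $N$. Started from $0$, it satisfies $u_c=u_t$ at time $t$.

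The MDP has states $(c,\sigma)$ with $\sigma=\pm1$, all with reward $0$. For each number $v$ of the form $\pm u_c$, it also has an absorbing state with reward $v$. The action `pass` advances the clock and draws a new uniform sign. The action `bet`$(b)$, for $b=\pm1$, moves from $(c,\sigma)$ to the absorbing state with reward $b\sigma u_c$. Let $s_0=(0,+1)$.

Consider the time $t$ of the first bet. If $W\nmid t$, the bet was chosen before the sign was drawn, so its expected return is $0$. A bet at $t=0$, or no bet at all, also returns $0$. A bet at $t=kW$ with $k\ge1$ returns at most

$$
\Gamma\gamma^{kW+1}u_{kW}\le\Gamma\gamma^{W+1}u_W .
$$

Betting on the observed sign at time $W$ attains this bound. $\square$

**Proof of Corollary 4.3.** (i) By Theorem 4.2 and an affine change of the rewards, every eventually periodic divisor-monotone sequence is a long-run curve.

Conversely, given a curve and an integer $N$, set $u_W=g_W(s)$ for $W\le N$ and $u_W=\bar g_{\gcd(W,p)}(s)$ for $W>N$. This sequence is eventually periodic. It is also divisor-monotone. Indeed, if $kW\le N$, we use $g_{kW}\le g_W$. If $kW>N$, we use

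$$
u_{kW}=\bar g_{\gcd(kW,p)}(s)\le\bar g_{\gcd(W,p)}(s)\le u_W .
$$

By Theorem 4.1, these sequences converge uniformly to the curve as $N\to\infty$.

(ii) Suppose that the first condition holds. Since $g_{kW}\le g_W$, the set $\mathcal G$ is closed under divisors. On each residue class modulo $p$, the curve converges and avoids $(\theta,\theta')$, so it eventually stays on one side of this interval. Hence $\mathcal G$ is eventually periodic. For the converse, apply Theorem 4.2 to the indicator of $\mathcal G$. $\square$

**Proof of Theorem 4.4.** Let $N=\lfloor e^{n/16}\rfloor$. There are at most $N^2\le e^{n/8}$ pairs $(m,j)$ with $m\in[\![N]\!]$ and $j\in\mathbb Z_m$. Assign to them words $z^{m,j}\in[\![4]\!]^n$ such that any two agree in fewer than $n/2$ coordinates. A greedy choice succeeds because each chosen word excludes at most a fraction $e^{-n/8}$ of all words (Fact A.2).

*Construction.* The states are $s_0$, the triples $(i,v,\sigma)\in[\![n]\!]\times[\![4]\!]\times\{-1,0,1\}$, and two absorbing states, *win* and *lose*. The reward is $+1$ in *win*, $-1$ in *lose*, and $0$ elsewhere.

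Let $\nu_{m,j}$ be the following distribution on triples. The index $i$ is uniform and $v=z_i^{m,j}$. The sign $\sigma$ is $0$ if $j=0$, and is otherwise an independent uniform element of $\{\pm1\}$. The actions behave as follows in the non-absorbing states.

- The action $(m,j)$ draws the next state from $\nu_{m,j+1}$ if the current state is in the support of $\nu_{m,j}$, or if the current state is $s_0$ and $j=0$. Otherwise, it leads to *lose*.
- The action `bet`$(b)$, for $b=\pm1$, leads to *win* from a triple with $\sigma=b$. Otherwise, it leads to *lose*.

*Windows with $\Lambda\nmid W$.* Some $m\le N$ does not divide $W$. Play $(m,0),(m,1),\dots$ for $W$ steps. The observed state has law $\nu_{m,W\bmod m}$, so its sign is nonzero, and betting on it wins. Thus $g_W(s_0)=1$.

*Windows with $\Lambda\mid W$.* Let $\mathcal S_0$ consist of $s_0$ and the triples with $\sigma=0$. Define $h=0$ on $\mathcal S_0$, $h=-\Gamma$ in *lose*, and $h=\Gamma$ elsewhere. We check that $T_{\mathbf a}h\le h$ for $|\mathbf a|=W$. This is immediate outside $\mathcal S_0$.

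From a state in $\mathcal S_0$, the first action either leads to *lose*, giving a nonpositive return, or is some $(m,0)$ leading to $\nu_{m,1}$. In the latter case, there are two possibilities.

- The sequence continues with $(m,1),(m,2),\dots$ throughout. It then earns nothing and ends in $\mathcal S_0$, because $m\mid W$.
- The sequence first deviates at some time $t\ge1$, when the state has law $\nu_{m,t\bmod m}$. A bet then leads to *lose* with probability at least $1/2$. So does any other pair $(m',j')$, by the choice of the words. The return, including the terminal value $h$, is $-\gamma^{t+1}\Gamma$ on this event and at most $\gamma^{t+1}\Gamma$ otherwise. Its expectation is therefore nonpositive.

By (1), $V_W^*(s_0)\le0$. Playing $(1,0)$ forever attains $0$, so $g_W(s_0)=0$. The size of $\Lambda$ follows from Fact A.3. $\square$

### A.1 Standard Results Used in the Analysis

**Fact A.1** (Blackwell, 1962; Puterman, 1994). *In a finite MDP, $(1-\gamma)V^*(s)$ converges as $\gamma\to1$ to the optimal long-run average reward from $s$.*

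We apply this to $\mathcal M_W$ with undiscounted $W$-step rewards, which differ from $r_{\mathbf a}$ by $\mathcal O(1-\gamma)$ for fixed $W$.

**Fact A.2** (Hoeffding, 1963). *If $X$ is binomial with parameters $n$ and $1/4$, then $\Pr(X\ge n/2)\le e^{-n/8}$.*

**Fact A.3** (Chebyshev; Hardy and Wright, 1979, Chapter XXII). *As $N\to\infty$, $\log\operatorname{lcm}(1,\dots,N)=\Theta(N)$.*
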